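# Certainty about deliberated judgments: what changes of perspective cost and what Answerability saves

Claude

*Autonomous unpublished manuscript*

## Abstract

Cailloux and Meinard showed that an individual's deliberated judgment can be established from her answers, even though she changes perspective while being questioned. In this article, we bound how far such an interview can be shortened. An analyst holds $n$ arguments and knows that some unidentified set of at most $d$ of them settles the topic, where $d\ge2$ is fixed. He may randomize but must never err. The individual has at most $2^h$ perspectives and changes perspective at most $m$ times. We prove that, up to factors polylogarithmic in $n$, the optimal worst-case expected number of questions is
$$\min\{n^{2-1/d},\ nm^{1-1/d},\ n+h+m\}$$
if the unidentified set is *clear and covering*, and
$$\min\{n^{2-1/d},\ nm^{1-1/d},\ nh^{1-1/d}+m\}$$
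if it is merely *efficient*. These two hypotheses had been stated to be equivalent. They differ by the Answerability condition, and dropping that condition can raise the cost from nearly linear to order $n^{2-1/d}$.

## 1 Introduction

In their framework for decision aid, Cailloux and Meinard (2020), hereafter CM, define an individual's deliberated judgment as the set of propositions supported by arguments that she does not consider defeated from any perspective. An analyst only ever hears answers given from one perspective at a time. CM's main theorem bridges this gap: given a "clear and covering" (CAC) set of arguments, a test on observable answers establishes the deliberated judgment with certainty.

The theorem invites two improvements. First, the analyst may know that a few of his arguments suffice without knowing which. He would then like to avoid going through all the pairs. Second, CM's proof uses only one consequence of the CAC conditions, called efficiency. One would like to assume nothing more.

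In this article, we determine how far both improvements can go for interviews that never err, when the number $d$ of arguments that suffice is fixed. With $n$ arguments and an individual who keeps her perspective, $O(n\log n)$ questions are enough on average. With one who alternates freely between just two perspectives, order $n^{2-1/d}$ are needed, even if all of CM's conditions hold. We find the whole trade-off between these extremes, up to polylogarithmic factors, in terms of the number of perspectives and the number of changes.

The trade-off gives a role to Answerability, the condition that an undefeated argument has the same force in all perspectives. Suppose that a perspective is a set of arguments which can only grow during the interview. If the analyst may assume Answerability, $O(n\log^4n)$ questions suffice on average. If he may not, he needs order $n^{2-1/d}$, even when all the other conditions are retained.

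Section 2 recalls the framework and defines interviews. Section 3 states the lower bound and the upper bounds that match it. Section 4 discusses the assumptions and earlier work. The proofs are in Appendix A.

## 2 Concepts and notations

We first recall what we need from CM, whose results are numbered as in their arXiv postprint. We then define the cost of an interview.

### 2.1 Decision situations

A decision situation involves a set $T$ of propositions, a set $S^*$ of arguments, and a support relation $\leadsto$ from $S^*$ to $T$. The individual $i$ has a set $P$ of perspectives. Each $p\in P$ carries an asymmetric relation $\triangleright_p$ on $S^*$.

We say that $c$ *trumps* $s$, written $c\triangleright_\exists s$, if $c\triangleright_ps$ for some $p$. We say that $c$ *always trumps* $s$, written $c\triangleright_\forall s$, if this holds for all $p$. Images under these relations are written ${\leadsto}(X)$, ${\triangleright_\exists}(X)$ and ${\triangleright_\forall}(X)$.

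An argument is *decisive* if nothing trumps it. The *deliberated judgment* $T_i$ is the set of propositions supported by a decisive argument. An argument $s'$ *replaces* $s$ if it trumps all that $s$ trumps and supports all that $s$ supports.

### 2.2 CAC sets, efficient sets and cores

For $X\subseteq S^*$, let $X_{\rm dec}$ be the set of its decisive members. Let $X_{\rm res}$ be the set of its members that no member of $X_{\rm dec}$ trumps.

**Definition 1 (CAC set).** The set $X$ is *CAC* if it satisfies the following conditions.

- *Answerability.* A decisive member of $X$ always trumps each argument that it trumps.
- *Closure under reinstatement.* Let $s_1\ne s_3$ be in $X$, with $s_3$ decisive and not trumping $s_1$. Then some $s\in X$ replaces $s_1$, and every trumper of $s$ is a trumper of $s_1$ outside ${\triangleright_\forall}(s_3)$.
- *Bounded width.* For some $j$, whenever the trumpers of a member of $X$ all lie in ${\triangleright_\forall}(X_{\rm dec})$, at most $j$ members of $X_{\rm dec}$ suffice for this.
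- *Bounded length.* On $X$, the relation "trumps, or trumps a trumper of" has chains of bounded length.
- *Covering.* Each $s\notin X$ either lies in ${\triangleright_\exists}(X_{\rm res})$, or satisfies both ${\triangleright_\exists}(s)\cap X\subseteq{\triangleright_\exists}(X_{\rm res})$ and ${\leadsto}(s)\subseteq{\leadsto}(X_{\rm res})$.

**Definition 2 (Efficient set).** The set $X$ is *efficient* if $T_i={\leadsto}(X_{\rm dec})$, and a proposition lies outside $T_i$ exactly when all its supporters lie in ${\triangleright_\forall}(X_{\rm dec})$.

CM prove that every CAC set is efficient (their Theorem 3). Their main result (their Theorem 2) then follows from efficiency alone. The next notion makes the two hypotheses easy to compare.

**Definition 3 (Core).** A *core* is a set $D$ of decisive arguments such that every $s\in S^*$ with ${\leadsto}(s)\not\subseteq{\leadsto}(D)$ lies in ${\triangleright_\forall}(D)$. A core is *firm* if it satisfies Answerability.

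Any core $D$ satisfies $T_i={\leadsto}(D)$. A set has an efficient subset of size at most $d$ exactly when it contains a core of size at most $d$. The same holds for CAC subsets and firm cores (Lemma 1).

**Example 1 (A core that is not firm).** Take $S^*=\{a,b\}$ and $T=\{t\}$, with only $a$ supporting $t$. There are two perspectives. In one, $a$ trumps $b$, and in the other there is no trump. The set $\{a\}$ is efficient. A CAC set would be efficient, hence would contain $a$, and would violate Answerability.

CM's Theorem 5 states that a set is efficient if and only if it has a CAC subset. Example 1 shows that its "only if" part fails. Their main result does not depend on that part.

### 2.3 Interviews

The analyst holds a *pool* $S\subseteq S^*$ of $n$ arguments and knows which propositions each of them supports. A *question* is a pair $(c,s)\in S\times S$. It is answered yes if $c\triangleright_ps$ in the current perspective $p$, and no otherwise.

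CM's queries ask about both directions of a pair at once. All our bounds apply to such queries too, since the direction of any trump in our hard instances is known in advance.

Hearing an argument may change the perspective. We therefore describe an *individual* by a decision situation, an initial perspective, and a rule. The rule assigns to each finite sequence of questions the perspective from which the last one is answered. The analyst sees neither the perspectives nor the rule.

**Definition 4 (Type).** Let $h,m\in\{1,2,\dots\}\cup\{\infty\}$. An individual has *type* $(h,m)$ if $|P|\le2^h$ and her perspective changes at most $m$ times along any sequence of questions.

**Example 2 (Accumulating arguments).** Suppose that a perspective is a subset of the pool, such as the set of arguments that $i$ has come to doubt. If this set can only grow during the interview, then $i$ has type $(n,n)$.

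A *protocol* chooses questions adaptively, possibly at random, and then announces a set of propositions. It is *conclusive* for a class of individuals if, for each of them and whatever its random draws, it never announces anything but $T_i$.

**Definition 5 (Cost).** Consider the individuals of type $(h,m)$ whose pool of $n$ arguments has a CAC subset of size at most $d$. The cost $\kappa_{\rm CAC}(n,d,h,m)$ is the least worst-case expected number of questions of a protocol conclusive for this class. The worst case also ranges over topics and support relations. The cost $\kappa_{\rm eff}(n,d,h,m)$ is defined likewise, with an efficient subset in place of a CAC one.

Since CAC sets are efficient, $\kappa_{\rm CAC}\le\kappa_{\rm eff}$. Both are at most $n^2$. Indeed, once every pair has been asked, $T_i$ is the set of propositions supported by the arguments of $S$ that were never declared trumped.

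## 3 Limits of empirical validation

### 3.1 A lower bound and its conditions

Our lower bound holds in situations that are otherwise very favorable to the analyst.

**Condition 1 (Tameness).** An individual is *tame* if:

- $T$ has one proposition and $S=S^*$;
- there is no chain $s_1\triangleright_\exists s_2\triangleright_\exists s_3\triangleright_\exists s_4$;
- every argument $s$ has a replacer whose trumpers are all decisive trumpers of $s$.

For a tame individual, the analyst knows every argument, and the whole pool satisfies all the CAC conditions except possibly Answerability. Closure holds because a decisive argument never lies in ${\triangleright_\forall}(s_3)$. The other three conditions are immediate.

Throughout, we write $\theta=1-1/d$.

**Theorem 1.** *Let $d\ge2$ and $u=\lfloor n/3\rfloor\ge16$. Let $\ell$ and $Q$ be integers with $2d\le\ell\le u$ and $1\le Q\le u\ell^\theta/64$. Consider the tame individuals of type $(h,m)$ who have a core of size at most $d$, in any of these cases:*

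*(a) $m\ge Q$, and the pool is required to satisfy Answerability;*

*(b) $m\ge\ell$, $h\ge2Q\log_2n$, and the pool is required to satisfy Answerability;*

*(c) $m\ge\ell$, $h\ge\ell$, and Answerability is not required.*

*Every protocol conclusive for this class asks some individual in it at least $Q/3$ questions in expectation.*

**Example 3 (Wearing down).** A councillor hears $\ell$ arguments for a budget reform. One of them is decisive for her. Each of the others withstands the first $q$ objections raised against it, whichever they are, and gives way to the next one. Here $q$ is of order $n\ell^{-1/d}$.

Finding the decisive argument takes about $\ell q$ questions. The analyst could instead try to exclude that some $d$ objections jointly defeat all $\ell$ arguments. But an argument that withstands $q$ objections excludes only a fraction of about $(q/n)^d$ of the sets of $d$ objections. For suitable $q$, all $\ell$ arguments together leave some set standing.

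The three cases of Theorem 1 are three ways of producing this behavior. In (a), she alternates between a confident and a doubtful mood. In (b), she remembers which objections she dismissed. In (c), she remembers only which arguments have given way, as in Example 2.

### 3.2 Tightness of the bound

Up to polylogarithmic factors, these three mechanisms account for the entire cost beyond the linear one.

**Theorem 2.** *Fix $d\ge2$ and define*
$$F_{\rm CAC}=\min\{n^{1+\theta},\,nm^\theta,\,n+h+m\},\qquad F_{\rm eff}=\min\{n^{1+\theta},\,nm^\theta,\,nh^\theta+m\}.$$
*There are positive constants $c_1,c_2,n_0$, depending only on $d$, such that for all $n\ge n_0$ and all $h,m$,*
$$c_1F_{\rm CAC}/\log n\ \le\ \kappa_{\rm CAC}\ \le\ c_2F_{\rm CAC}\log^4n,$$
$$c_1F_{\rm eff}\ \le\ \kappa_{\rm eff}\ \le\ c_2F_{\rm eff}\log n.$$
*Moreover, both costs lie between $c_1\min\{n^{1+\theta},m\}$ and $c_2n^{1+\theta}$.*

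The upper bounds hold for topics of any size and do not need tameness. The table gives some special cases, up to polylogarithmic factors.

| Perspectives | Changes | CAC subset | Efficient subset |
|---|---|---|---|
| $2$ | $n$ | $n$ | $n$ |
| $2^n$ | $n$ | $n$ | $n^{2-1/d}$ |
| unlimited | $m\le n$ | $nm^{1-1/d}$ | $nm^{1-1/d}$ |
| $2$ | unlimited | $n^{2-1/d}$ | $n^{2-1/d}$ |

### 3.3 Dropping Answerability

**Corollary 1.** *For fixed $d\ge2$ and $h=m=n$, we have $\kappa_{\rm CAC}=O(n\log^4n)$ and $\kappa_{\rm eff}=\Theta(n^{2-1/d})$. The lower bound already holds for tame individuals of the kind described in Example 2.*

**Example 4 (Wearing down, continued).** Take the councillor of case (c). Once an argument has given way, the analyst repeats an objection that she had dismissed, and she now accepts it. Under Answerability, this shows that the objection is not decisive, so no set containing it is a core. Without Answerability, the objection could still be decisive and always trump other arguments.

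To deny him this evidence, she must either remember her earlier answers or change perspective whenever he repeats a question. These two options correspond to the terms $h$ and $m$ in $n+h+m$.

## 4 Significance of the bounds for decision analysis

### 4.1 The meaning of our assumptions

CM suggest that Answerability can serve as a rule to which the individual commits. Corollary 1 measures what the commitment is worth. The individuals on whom the interview is long in our proof of case (c) do in fact satisfy Answerability. The analyst pays for not being entitled to assume it.

Our costs count the whole interview, including the search for a model. Checking a correct model that is supplied for free can be cheaper. The bounds are asymptotic, the protocols are given $d$, $h$ and $m$, and computation is not counted. We have not closed the logarithmic gaps.

Finally, the lower bound concerns certainty, which is what CM's theorem delivers. This restriction is necessary. For a single proposition, $O(nd\log n)$ questions suffice for every type if an error probability of $1/3$ is accepted (Remark 1 in the appendix).

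### 4.2 The bounds in perspective

CM do not count questions, and we know of no published bounds in terms of perspectives for their framework. Sadowski and Chudziak (2026) study the computational complexity of choosing which perspectives to activate in a known argumentation framework.

The closest phenomenon that we know of arises in selection with imprecise comparisons. Ajtai et al. (2015) prove superlinear deterministic lower bounds for that problem. Acharya et al. (2016) obtain linear cost with zero error against answers fixed in advance, and with small error against adaptive answers. Grigoriadis and Khachiyan (1995) exhibit a related gap between deterministic and randomized algorithms for matrix games.

Each of our two parameters also has precedents. Gerbner (2019) lets an adversary change the input a bounded number of times. There, the new input must agree with past answers, and the questioner may be taken to know it. In streaming, Sadigurschi et al. (2023) bound the adversary's interruptions, and Ben-Eliezer et al. (2025) bound its memory. These works do not yield Theorem 2, where answers may contradict one another and the cost depends on what a contradiction proves.

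Our proofs borrow several ideas. The lower bound combines the averaging argument of Yao (1977) with a count in the manner of Kővári et al. (1954). The elimination of candidates by sampled opponents follows the spirit of Clarkson (1995) and Cai (2007). The uniform estimate over perspectives is an Occam argument (Blumer et al., 1987). The repeated halving in Lemma 6 recalls median elimination (Even-Dar et al., 2006), although our halves are random.

## A Proofs and a complementary remark

We first relate cores to CM's notions and prove Theorem 1. We then construct four protocols and deduce Theorem 2. Implied constants depend only on $d$.

**Lemma 1 (Cores).** *A core is efficient, and a firm core is CAC. Conversely, if $X$ is efficient then $X_{\rm dec}$ is a core, and if $X$ is CAC then $X_{\rm dec}$ is a firm core.*

*Proof.* Let $D$ be a core. A decisive argument is not in ${\triangleright_\forall}(D)$, so it supports only propositions of ${\leadsto}(D)$. Hence $T_i={\leadsto}(D)$. All supporters of a proposition outside $T_i$ lie in ${\triangleright_\forall}(D)$, whereas a decisive supporter of a proposition in $T_i$ does not. Thus $D$ is efficient.

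Nothing trumps a member of $D$. So width and length are bounded, closure holds with $s=s_1$, and $D_{\rm res}=D$. For any $s$, the set ${\triangleright_\exists}(s)\cap D$ is empty, and either ${\leadsto}(s)\subseteq{\leadsto}(D)$ or a member of $D$ trumps $s$. Thus $D$ is covering, and it is CAC if it is firm.

The first converse follows directly from the definitions. The second follows from the first, from CM's Theorem 3, and from Answerability. ∎

### A.1 Proof of Theorem 1

The plan is to define reference individuals whose first $Q$ answers are compatible with both possible judgments.

Let $T=\{t\}$. Choose disjoint sets $R,C,Z\subseteq S=S^*$ with $|R|=\ell$ and $|C|=|Z|=u$. The *supporters* of $t$ are the members of $R$. We call the members of $C$ *objections*. The remaining arguments play no role.

Put $q=\lfloor u\ell^{-1/d}/4\rfloor$. Since $u\ell^{-1/d}\ge\sqrt u\ge4$, we have $1\le q\le u/4$ and $q\ge u\ell^{-1/d}/8$. Therefore
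$$Q\le\ell q/8\le u^2/32.$$

**Reference individuals.** Say that $c\in C$ has been *raised against* $r\in R$ if $(c,r)$ has been asked, counting the current question. A supporter $r$ is *worn* once more than $q$ distinct objections have been raised against it. In that case, $C_r$ denotes the first $q$ of them. A question $(c,r)\in C\times R$ is *late* if $r$ is worn and $c\notin C_r$.

For each map $f:C\to Z$, we define an individual $i_f$. In every perspective, $f(c)$ trumps $c$ for all $c\in C$. All other trumps lie in $C\times R$ and depend on the case.

- (a) There are two perspectives, containing respectively none and all of $C\times R$. The second is adopted exactly for late questions.
- (b) There is a perspective for each $W\subseteq C\times R$ with $|W|\le Q$. In it, $c$ trumps $r$ if $r$ occurs in $W$ and $(c,r)\notin W$. The current $W$ is the union of the sets $C_r\times\{r\}$ over the worn $r$.
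- (c) There is a perspective for each $X\subseteq R$, containing $C\times X$. The current $X$ is the set of worn supporters.

The initial perspective has no trump in $C\times R$, and the perspective is frozen after question $Q$. The numbers of perspectives are at most $2$, $(u\ell+1)^Q\le n^{2Q}$ and $2^\ell$, respectively. The numbers of changes are at most $Q$, $\ell$ and $\ell$. So $i_f$ has type $(h,m)$.

During the first $Q$ questions, the following hold.

1. A question $(c,r)\in C\times R$ receives a yes only if $r$ is worn.
2. For each $r\in R$, at most $q$ objections receive a no against $r$.
3. In cases (a) and (b), no pair receives both answers. Indeed, a pair in $C\times R$ receives a yes exactly when it is late, and it is late either every time it is asked or never.

**Individuals who accept $t$.** For $r^*\in R$, obtain $i_{f,r^*}$ from $i_f$ by erasing all trumps on $r^*$ and keeping the same rule. Then $\{r^*\}$ is a core and the judgment is $\{t\}$.

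This individual is tame. All trumps go from $Z$ to $C$ or from $C$ to $R$. The argument $r^*$ replaces each supporter, and every other argument serves as its own replacer. The pool also satisfies Answerability, because only objections trump in some perspectives and not in others, and no objection is decisive.

Fix the random draws of a conclusive protocol. Run it on $i_f$ until it stops or has asked $Q$ questions. Call the resulting questions and answers the *record*. At most $Q/q\le\ell/8$ supporters are worn at the end. By property 1, $i_{f,r^*}$ produces the same record for every unworn $r^*$.

**Few objections are exposed.** Call $c$ *exposed* if $(f(c),c)$ is in the record. Take $f$ uniformly at random. Given the questions, the answers outside $Z\times C$ do not depend on $f$. So, conditionally on the past, the value $f(c)$ of a still unexposed $c$ is uniform among the members of $Z$ not yet tried against $c$.

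As long as at most $u/2$ have been tried, a question exposes $c$ with probability at most $2/u$. At most $2Q/u$ objections ever have more than $u/2$ tried against them. The expected number of exposed objections is thus at most $4Q/u\le u/8$. Call $f$ *good* if at most $u/4$ objections are exposed. By Markov's inequality, at least half of the maps are good.

**An individual who rejects $t$.** Fix a good $f$. At most $4Q/\ell\le u/8$ objections have been raised against more than $\ell/4$ supporters. Removing these and the exposed objections leaves at least $u/2$.

Draw $d$ of the remaining objections independently and uniformly. By property 2, the probability that all of them have received a no against a given $r$ is at most
$$(2q/u)^d\le2^{-d}/\ell.$$
A union bound over $R$ gives a set $D$ of at most $d$ remaining objections, and a map $\gamma:R\to D$, such that no pair $(\gamma(r),r)$ has received a no.

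For each $c\in D$, at least $\ell-\ell/8-\ell/4\ge d$ supporters are unworn and have not had $c$ raised against them. Choose distinct such supporters $r_c$, one for each $c\in D$, and reset $\gamma(r_c)=c$. It remains true that no pair $(\gamma(r),r)$ has received a no.

Let $\Gamma=\{(\gamma(r),r):r\in R\}$, and let $Y$ be the set of pairs that have received a yes. Define an individual $i'$ as follows.

- In cases (a) and (b), she has the single perspective $Y\cup\Gamma$.
- In case (c), she has the perspectives and the rule of $i_f$, with each $\triangleright_p$ changed to $(\triangleright_p\cap Y)\cup\Gamma$.

She has type $(h,m)$ and produces the record. In cases (a) and (b), this uses property 3, and Answerability holds trivially.

In all cases her relation $\triangleright_\exists$ is $Y\cup\Gamma$. The members of $D$ are unexposed, hence decisive, and $\gamma(r)$ always trumps $r$. So $D$ is a core and her judgment is empty.

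She is also tame. Trumps again go from $Z$ to $C$ or from $C$ to $R$. A supporter $r$ is replaced by $r_{\gamma(r)}$, whose only trumper is $\gamma(r)$. Every other argument serves as its own replacer.

**Conclusion.** When $f$ is good, two individuals of the class with different judgments produce the record. The protocol therefore cannot have stopped. For uniform independent $f$ and $r^*$, it asks $i_{f,r^*}$ at least $Q$ questions with probability at least $\frac12\cdot\frac78>\frac13$.

This holds for every value of its random draws. Averaging over them, some fixed $i_{f,r^*}$ is asked at least $Q/3$ questions in expectation. ∎

### A.2 Eliminating candidates

From now on, $n\ge64$. A *candidate* is a subset $D$ of $S$ of size at most $d$, and its *value* is ${\leadsto}(D)$. Fix a linear order on the finitely many values that extends inclusion. Write $D<E$ if the value of $D$ strictly precedes that of $E$. In that case ${\leadsto}(E)\not\subseteq{\leadsto}(D)$.

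The analyst *marks* $s$ when a question $(c,s)$ receives a yes. In Lemma 6 only, he also marks $c$ as soon as some pair $(c,s)$ has received both answers. He *discards* a candidate $D$ as soon as either of the following holds:

- $D$ has a marked member;
- for some candidate $E>D$, discarded or not, every pair in $D\times E$ has received a no at least once.

The other candidates are *survivors*.

**Lemma 2 (Soundness).** *A candidate that is a core is never discarded, provided that it is firm if the second marking rule is used.*

*Proof.* Its members are decisive, so the first rule does not mark them. Firmness protects them from the second rule. If $E>D$, some $s\in E$ has ${\leadsto}(s)\not\subseteq{\leadsto}(D)$. Some $c\in D$ then always trumps $s$, and $(c,s)$ never receives a no. ∎

All our protocols stop when the survivors have a common value, and announce that value. They are conclusive by Lemmas 1 and 2.

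For an integer $1\le M\le n^d$, split $S$ into $\lfloor M^{1/d}\rfloor$ parts of nearly equal size. A *block* is a union of $d$ parts, with repetitions allowed. There are at most $M$ blocks, each of size at most $4dnM^{-1/d}$. Assign each candidate to a block that contains it.

**Lemma 3 (Any type).** *For all $h$ and $m$, $\kappa_{\rm eff}\le8d^2n^{1+\theta}$.*

*Proof.* Take $M=n$. In each round, choose a survivor $E$ of highest value and a survivor $D<E$. Ask all the pairs in $G\times E$, where $G$ is the block of $D$.

If there is a yes, a new argument is marked. This happens in at most $n$ rounds. Otherwise, all the candidates assigned to $G$ that are lower than $E$ are discarded. The highest surviving value never increases, so $G$ is not used again. There are thus at most $2n$ rounds, each of at most $4d^2n^\theta$ questions. ∎

The other protocols are built from duels. Let $\mathcal A$ and $\mathcal B$ be nonempty families of survivors with $D<E$ for all $D\in\mathcal A$ and $E\in\mathcal B$. A *duel* is a procedure that discards fractions $\alpha$ of $\mathcal A$ and $\beta$ of $\mathcal B$ such that
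$$\mathbb E(\alpha+\beta)\ge1/2,$$
conditionally on any history before the duel. The two families stay fixed during a duel, so its draws may return candidates that are already discarded.

**Lemma 4 (Duels suffice).** *If a duel of at most $N'$ questions is always available, then $O(N'\log n)$ questions suffice in expectation.*

*Proof.* Let $\Phi>0$ be the number of unordered pairs of survivors with different values. Among the $k$ survivors, let $a\le k/2$ lie strictly below a median value and $b\le k/2$ strictly above it. Then $\Phi\le(a+b)k$. Cutting the survivors just below or just above that value gives families with
$$|\mathcal A||\mathcal B|\ge\max(a,b)\,k/2\ge\Phi/4.$$

A duel removes at least a fraction $\max(\alpha,\beta)$ of these pairs, and $\mathbb E\max(\alpha,\beta)\ge1/4$. So it multiplies $\Phi$ by at most $15/16$ in expectation. The probability of needing more than $j$ duels is therefore at most $(n+1)^{2d}(15/16)^j$, and their expected number is $O(\log n)$. ∎

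The *trial* $(D,E)$ asks all the pairs in $D\times E$. It is *positive* if some answer is yes, and *negative* otherwise. Put $y_p(D,E)=1$ if $\triangleright_p$ meets $D\times E$, and $y_p(D,E)=0$ otherwise.

We use a standard consequence of Hoeffding's lemma (Boucheron et al., 2013, Lemma 2.2 and Section 2.5). Suppose that each of at most $2^H$ variables $X_\sigma$ is an average of $k$ independent variables with values in $[0,b]$. Then
$$\mathbb E\max_\sigma(X_\sigma-\mathbb EX_\sigma)\le b\sqrt{H/k},\tag{1}$$
and the same bound holds with the difference reversed.

### A.3 Duels without Answerability

**Lemma 5 (Few changes, or few perspectives).** *If $m\le n$, there are duels of $O(nm^\theta)$ questions. If $h\le n$ and $m$ is finite, there are duels of $O(nh^\theta+m)$ questions.*

*Proof.* Both duels compare trials against a few fixed opponents with trials against fresh ones. The integers $M\le n^d$ and $N$ are chosen below.

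List $M$ copies of each member of $\mathcal A$, sorted by block. Cut the list into $M$ consecutive segments of equal length. Let $\pi_g$ be the distribution of a uniform entry of segment $g$, and let $V_g$ be the union of its entries. The average of the $\pi_g$ is uniform on $\mathcal A$. There are at most $2M$ incidences between segments and assigned blocks, so
$$d\sum_g|V_g|\le K:=8d^2nM^\theta.$$

Draw $E_1,\dots,E_M$ independently and uniformly from $\mathcal B$. Then perform $N\ge4(K+n)$ steps. Step $j$ uses a segment $g_j$, draws $D_j$ from $\pi_{g_j}$, and draws $E'_j$ uniformly from $\mathcal B$. It runs the *main* trial $(D_j,E_{g_j})$ and then the *control* trial $(D_j,E'_j)$. There are two schedules.

- In the *sequential* schedule, each segment has one turn of $N/M$ consecutive steps.
- In the *shuffled* schedule, the $g_j$ are independent and uniform.

Let $\rho$ and $\rho'$ be the expected fractions of positive main and control trials.

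If $E'_j$ survives at the start of step $j$ and the control trial is positive, a new argument is marked in that step. This occurs at most $n$ times. The probability that $E'_j$ is already discarded is at most $\mathbb E\beta$. Hence $\rho'\le\mathbb E\beta+n/N$.

If $D_j$ survives at the start of step $j$ and the main trial is negative, some pair in $V_{g_j}\times E_{g_j}$ receives its first no. This occurs at most $K$ times. The probability that $D_j$ is already discarded, averaged over $j$, is at most $\mathbb E\alpha$, because the discarded family only grows and the $\pi_g$ average to the uniform distribution. Hence $1-\rho\le\mathbb E\alpha+K/N$.

Together, these give $\mathbb E(\alpha+\beta)\ge3/4-(\rho-\rho')$. It remains to ensure that $\rho-\rho'\le1/4$.

*First claim.* Use the sequential schedule with $M=8m$, and let $N$ be the least multiple of $M$ that is at least $4(K+n)$. Let $p$ be the perspective just before the turn of segment $g$. It is independent of $E_g$ and of the draws in that turn. So $y_p(D_j,E_g)$ and $y_p(D_j,E'_j)$ have the same expectation at each step of the turn.

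These numbers are the actual outcomes of the trials, except in the at most $m$ turns that contain a change. Thus $\rho-\rho'\le2m/M=1/4$. Since $M\le nM^\theta$, we have $N=O(nm^\theta)$.

*Second claim.* Use the shuffled schedule with $M=64h$ and $N=\lceil4(K+n)\rceil+16m$. For each perspective $p$, put
$$X_p=\frac1M\sum_g\sum_{D\in\mathcal A}\pi_g(D)\,y_p(D,E_g).$$
This is an average of $M$ independent variables in $[0,1]$. Its mean $\mu_p$ is the average of $y_p$ over $\mathcal A\times\mathcal B$.

Condition on $E_1,\dots,E_M$ and on the history before step $j$, and let $p$ be the perspective at that time. Then $y_p(D_j,E_{g_j})$ has mean $X_p$, and $y_p(D_j,E'_j)$ has mean $\mu_p$. These are the actual outcomes except in at most $m$ steps. By (1),
$$\rho-\rho'\le\mathbb E\max_p(X_p-\mu_p)+\frac{2m}N\le\sqrt{\frac hM}+\frac18=\frac14.$$

Each step asks at most $2d^2$ questions, which proves both claims. ∎

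### A.4 Duels with Answerability

**Lemma 6 (Repeating questions).** *With both marking rules, and for $h,m\le n^2$, there are duels of $O((n+h)\log^3n+m\log n)$ questions.*

*Proof.* The duel starts with many opponents and halves their number until one remains. Each stage repeats trials of the previous stage. We show that this prevents the opponents from faring much worse as the questions concentrate on them.

*States and scores.* A *state* is a pair $\sigma=(p,U)$, where $p$ is a perspective and $U\subseteq S$ is the set of marked arguments. There are at most $2^H$ states, where $H=h+n$. The state changes at most $m+n$ times.

Put $z_\sigma(D,E)=y_p(D,E)$ if $D\cap U=\emptyset$, and $z_\sigma(D,E)=0$ otherwise. A trial $(D,E)$ *scores* 1 if it is positive and $D$ has no marked member when it ends. Otherwise it scores 0. If the state remains $\sigma$ throughout the trial, the score is $z_\sigma(D,E)$.

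The second marking rule has the following consequence:
$$\text{if a trial scores }0,\text{ so does every later repetition of it.}\tag{2}$$
This is clear if $D$ had a marked member. If it had none, the trial was negative. A positive repetition then gives some pair both answers, which marks a member of $D$.

*The duel.* Let $L\ge1$ be the least integer such that
$$N:=2^L\ge64L^2H+12m+4(d+5)n.$$
Then $L=O(\log n)$ and $N=O((n+h)\log^2n+m)$.

Draw $E_1,\dots,E_N$ independently and uniformly from $\mathcal B$, and put $I_0=\{1,\dots,N\}$. There are stages $k=0,\dots,L$, each of $N$ steps. At the start of stage $k\ge1$, draw a uniformly random half $I_k$ of $I_{k-1}$. Step $j$ of stage $k$ does the following, with independent draws.

1. Draw $D_{k,j}$ uniformly from $\mathcal A$. If $k=0$, put $a_{k,j}=j$. Otherwise, draw $a_{k,j}$ uniformly from $I_k$.
2. Run the *fresh* trial $\tau_{k,j}=(D_{k,j},E_{a_{k,j}})$, and call its score $x_{k,j}$.
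3. If $k\ge1$, draw $J$ uniformly from $\{1,\dots,N\}$ and repeat $\tau_{k-1,J}$.

The duel asks at most $2d^2(L+1)N$ questions, as required. Put $\rho_k=\frac1N\sum_j\mathbb Ex_{k,j}$.

*The first and last stages.* In stage 0, each opponent is independent of the history before its step. As for the control trials of Lemma 5,
$$\rho_0\le\mathbb E\beta+n/N.\tag{3}$$

In stage $L$ there is a single opponent $E$. Suppose that $D_{L,j}$ survives at the start of its step and that $x_{L,j}=0$. Then either a new argument is marked, or some pair in $S\times E$ receives its first no. This occurs at most $(d+1)n$ times. Since $D_{L,j}$ is uniform given the past,
$$1-\rho_L\le\mathbb E\alpha+(d+1)n/N.\tag{4}$$

*From one stage to the next.* Fix $k\ge1$. Put $w_j=2$ if $a_{k-1,j}\in I_k$, and $w_j=0$ otherwise. For each state $\sigma$, define
$$X_\sigma=\frac1N\sum_jw_j\,z_\sigma(\tau_{k-1,j}),\qquad \mu_\sigma=\frac1{|\mathcal A||I_k|}\sum_{D\in\mathcal A}\sum_{a\in I_k}z_\sigma(D,E_a).$$

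Condition on the opponents and on $I_0,\dots,I_k$. The draws of stage $k-1$ do not depend on any answer, and $I_k$ is drawn independently of them given $I_{k-1}$. So the terms of $X_\sigma$ are independent and lie in $[0,2]$. Since $|I_{k-1}|=2|I_k|$, the mean of $X_\sigma$ is $\mu_\sigma$. This also holds for $k=1$, where each index of $I_0$ was used exactly once. By (1),
$$\mathbb E\max_\sigma(\mu_\sigma-X_\sigma)\le2\sqrt{H/N}.\tag{5}$$

Let $\sigma_j$ be the state just before step $j$ of stage $k$. Let $\Delta_k$ be the expected number of steps of that stage during which the state changes. Given the opponents and all earlier draws, $z_{\sigma_j}(\tau_{k,j})$ has mean $\mu_{\sigma_j}$. Therefore
$$\rho_k\le\frac1N\sum_j\mathbb E\mu_{\sigma_j}+\frac{\Delta_k}N.\tag{6}$$

Under the same conditioning, $w_Jz_{\sigma_j}(\tau_{k-1,J})$ has mean $X_{\sigma_j}$. If the state does not change during step $j$, this quantity is $w_J$ times the score of the repetition. By (2), it is then at most $w_Jx_{k-1,J}$. In any case it is at most 2.

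Moreover, $I_k$ is drawn after stage $k-1$, so each weight has mean 1 given the history up to the end of that stage. Hence $\mathbb E(w_Jx_{k-1,J})=\rho_{k-1}$, and
$$\frac1N\sum_j\mathbb EX_{\sigma_j}\le\rho_{k-1}+\frac{2\Delta_k}N.\tag{7}$$

Combining (5), (6) and (7) gives
$$\rho_k\le\rho_{k-1}+2\sqrt{H/N}+3\Delta_k/N.$$

*Conclusion.* Sum over $k$ and use $\sum_k\Delta_k\le m+n$. With (3) and (4), we obtain
$$\mathbb E(\alpha+\beta)\ge1-2L\sqrt{\frac HN}-\frac{3m+(d+5)n}N\ge\frac12.\qquad∎$$

### A.5 Proof of Theorem 2 and Corollary 1

*Upper bounds.* Lemma 3 gives $O(n^{1+\theta})$ for both costs. Lemmas 4 and 5 give $O(nm^\theta\log n)$ and $O((nh^\theta+m)\log n)$ for both. Lemmas 4 and 6 give $O((n+h+m)\log^4n)$ for $\kappa_{\rm CAC}$. Whenever a restriction on $h$ or $m$ in these lemmas fails, the corresponding term of the minimum exceeds $n^{1+\theta}$, and Lemma 3 suffices.

*Lower bounds.* First, $\kappa_{\rm CAC}\ge n-1$. To see this, take one proposition, one supporter $r$, and no trumps, so that $\{r\}$ is a firm core. Suppose that $(c,r)$ is left unasked for some $c\ne r$. Then the answers also fit a single perspective whose only trump is $(c,r)$. There, $\{c\}$ is a firm core and the judgment is different.

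Put $Q_\ell=\lfloor u\ell^\theta/64\rfloor$ and apply Theorem 1 three times, for large $n$.

- Case (a), with $\ell=u$ and $Q=\min\{m,Q_u\}$, gives $\kappa_{\rm CAC}=\Omega(\min\{n^{1+\theta},m\})$.
- Case (b), with $\ell=\min\{m,u\}$ and $Q=\min\{Q_\ell,\lfloor h/(2\log_2n)\rfloor\}$, gives $\kappa_{\rm CAC}=\Omega(\min\{n^{1+\theta},nm^\theta,h/\log n\})$.
- Case (c), with $\ell=\min\{h,m,u\}$ and $Q=Q_\ell$, gives $\kappa_{\rm eff}=\Omega(\min\{n^{1+\theta},nm^\theta,nh^\theta\})$.

If $\ell<2d$ or $Q=0$, the claimed bound is $O(n)$ and follows from the bound $n-1$.

Averaging the bound $n-1$ with those of cases (a) and (b) yields $\kappa_{\rm CAC}=\Omega(F_{\rm CAC}/\log n)$. Since $\kappa_{\rm eff}\ge\kappa_{\rm CAC}$, cases (a) and (c) yield $\kappa_{\rm eff}=\Omega(F_{\rm eff})$.

Corollary 1 is the case $h=m=n$. Its last sentence holds because, in case (c), the individuals $i_{f,r^*}$ and $i'$ are tame and their perspective is a growing subset of the pool. ∎

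**Remark 1 (Allowing errors).** We justify the claim of Section 4.1 with a reweighting scheme in the style of Clarkson (1995). Let $T=\{t\}$, and let the pool contain a core $D$ of size at most $d$.

Give each $c\in S$ the weight $v_c=1$. Repeatedly draw $c$ in proportion to its weight, draw an unmarked supporter $r\in S$ uniformly, and ask $(c,r)$. After a yes, mark $r$ and add 1 to $v_c$. The total weight $V$ never exceeds $2n$.

If $t\in T_i$, a supporter in $D$ is never marked. Otherwise, fix for each supporter $r$ some $\gamma(r)\in D$ that always trumps it. Credit a question with $V/v_c$ if $c=\gamma(r)$, and with 0 if not. Each question earns 1 in conditional expectation. Each credit to $c$ is followed by an increase of $v_c$, so the total credit is at most $2nd(1+\ln n)$.

This number therefore bounds the expected number of questions needed to mark all the supporters. Stop after three times as many questions, and accept $t$ if some supporter is still unmarked. By Markov's inequality, the error probability is at most $1/3$, whatever the type of the individual.
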